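# Instance-Optimal Safe Global Optimization on Regular Safe Regions with Exact Function Evaluations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We minimize a black-box function $f$ on a box in $\mathbb R^n$ from exact evaluations, starting at a strictly safe point and never violating unknown Lipschitz safety constraints. The convergence theorem of the S-DOGS algorithm for this problem gives no rate. We give a deterministic safe algorithm and determine its cost problem by problem. Suppose that $\nabla f$ is $K$-Lipschitz and that the safe region $\Sigma$ satisfies a twisted cone condition with aperture $\sigma$, where $K$ and $\sigma$ are known. In fixed dimension, the algorithm certifies an $\varepsilon$-minimizer after $O(\sigma^{-n}(1+I_\varepsilon))$ evaluations, where**

$$I_\varepsilon=\int_\Sigma\left(\frac{\|\nabla f\|}{f-f^*+\varepsilon}+\sqrt{\frac{K}{f-f^*+\varepsilon}}\right)^n dx .$$

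**For $n\ge2$, consider any problem that meets these assumptions with some slack and has no minimizer on the boundary of the box. On that problem, every algorithm that is correct on the whole class needs order $1+I_\varepsilon$ evaluations, even if it is randomized and may evaluate unsafe points. No safe algorithm improves the factor $\sigma^{-n}$ on all such problems. A variant that knows neither $K$ nor $\sigma$ converges to the reachable minimum for every continuous $f$, with no cone condition.**

## I. Introduction

When a controller is tuned on hardware, every trial is expensive and a bad choice of parameters can destroy the equipment. Good parameters must be found in few trials, all inside a safe region that is not known beforehand. This paper asks how many trials a given problem requires, and how much of that cost is due to safety.

SafeOpt [12] and StageOpt [13] use Gaussian process models and bound the number of noisy samples needed to optimize over a reachable subset of a finite domain. GoOSE [14] enlarges the safe set only when the optimization calls for it, but its exploration bound is a worst-case bound for the whole reachable set. Sample bounds on continuous domains appear in [10]. The methods of [3] and [11] base safety on a Lipschitz bound, and log barrier methods [15] safely reach stationary points. For smooth constraints with gradient information, [16] gives worst-case global bounds and avoids violations when the constraint is strongly convex. For exact evaluations and Lipschitz constraints, Zhao, Alimo, Beyhaghi and Bewley [18] introduced S-DOGS, a safe version of Δ-DOGS [2], and gave a convergence theorem without a rate.

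Matching bounds for each individual problem are known in Lipschitz optimization without unknown constraints. There the cost of certifying an $\varepsilon$-minimizer is of order $\int(f-f^*+\varepsilon)^{-n}$, provided that the known Lipschitz bound is not tight. This was proved for $n=1$ in [5], up to a logarithm for all $n$ in [1], and without the logarithm in [19]. We know of no such result for safe optimization.

This paper proves one in the setting of [18], for objectives with a Lipschitz gradient.

- **Upper bound (Theorem 1).** A safe algorithm computes an error certificate relative to the best point that can be approached within a twisted cone of aperture $\sigma$. If a minimizer is such a point, the cost is $O(\sigma^{-n}(1+I_\varepsilon))$.
- **Lower bound (Theorem 2).** For $n\ge2$, on each problem with a regular safe region, slack in the constants and no minimizer on the boundary of the box, this cost is optimal up to a factor independent of $\varepsilon$. The competitors may be randomized, unsafe and designed for that problem.
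- **Price of safety (Theorem 3).** For $n\ge2$ and small $\sigma$ and $\varepsilon$, every safe algorithm loses a factor of order $\sigma^{-n}$ to these competitors on some such problem.

Corollary 1 also gives convergence for every continuous objective. The upper bounds concern a new algorithm that uses the same evaluations and safety rule as S-DOGS. We make no claim about the iterates of S-DOGS itself.

Section II recalls S-DOGS, and Section III describes the algorithm. Section IV contains the analysis, Section V works out examples, and Section VI concludes.

## II. Review of S-DOGS

After rescaling the box to $B=[0,1]^n$, the problem of [18] is

$$\text{minimize } f(x)\ \text{ over }\ \Sigma=\{x\in B:\ \psi_i(x)\ge0,\ 1\le i\le m\}.\tag{1}$$

Norms are Euclidean. Each $\psi_i$ is $\bar L$-Lipschitz on $B$, with $\bar L$ known. One *evaluation* at $x$ returns $f(x)$ and $\psi(x)$ exactly. A safe point $x_0$ is given.

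*Definition 1:* The **safe radius** is $r(x)=\min_i\psi_i(x)/\bar L$. The **safe ball** of $x\in\Sigma$ is $\{y\in B:\|y-x\|\le r(x)\}$.

The function $r$ is 1-Lipschitz, so safe balls lie in $\Sigma$. S-DOGS evaluates mesh points in the safe balls of earlier points. It alternates between enlarging this certified set and minimizing a surrogate $p-Ke$, where $p$ interpolates $f$ and $e$ is an uncertainty function built on a Delaunay triangulation.

Let $\bar\Psi$ be the finite set eventually certified on the finest mesh, and let $x^*$ minimize $f$ on $\bar\Psi$. Theorem 1 of [18] assumes that $f$ and the interpolants are twice differentiable and Lipschitz, together with conditions deferred to a separate report. It states that

$$0\le f(\hat x)-f(x^*)\le (L_p+2KR_{\max})\,\delta_k .\tag{2}$$

Here $L_p$ and $2R_{\max}$ are Lipschitz constants of $p$ and $e$, and $\delta_k$ is the distance from the surrogate minimizer to the nearest evaluated point $\hat x$. Convergence is deduced by compactness, which does not bound the number of evaluations.

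## III. Safe Search over Cells of All Sizes

### A. Problem Statement

Assume that $f$ is continuous and that $r(x_0)>0$. If $r(x_0)=0$, the safe ball of $x_0$ contains no other point. Let $\Omega$ be the connected component of $\{x\in B:r(x)>0\}$ that contains $x_0$, and put $f^*=\min_{\bar\Omega}f$.

*Definition 2:* Let $0<\sigma\le1$. A point $z\in B$ is **$\sigma$-accessible** if some path in $B$ from $x_0$ to $z$ satisfies

$$r(y)\ge\sigma\|y-z\|\quad\text{at every point }y\text{ of the path}.\tag{3}$$

Let $f_\sigma$ be the infimum of $f$ over these points. The safe region is **$\sigma$-regular** if every point of $\Sigma$ is $\sigma$-accessible.

Condition (3) is a version of John's twisted cone condition [6]. It allows $z$ to lie on the safety boundary.

*Lemma 1:*

(a) Accessible points lie in $\bar\Omega$, and each point of $\Omega\cup\bar\Psi$ is $\sigma$-accessible for some $\sigma$. Hence $f_\sigma\downarrow f^*$ as $\sigma\downarrow0$, and $f_\sigma\le\min_{\bar\Psi}f$ for all small $\sigma$.

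(b) Suppose that $\psi$ is $C^1$ and $\Sigma$ is connected. Suppose also that for each $p\in\Sigma$ there is $q\in B$ with $\nabla\psi_i(p)\cdot(q-p)>0$ whenever $\psi_i(p)=0$ (the Mangasarian–Fromovitz condition). Then $\Sigma$ is $\sigma$-regular for some $\sigma$.

*Proof:* (a) A path satisfying (3) has $r>0$ before its first visit to $z$, so $z\in\bar\Omega$.

Now let $z$ be in the safe ball of some $x\in\Omega$. The set $\Omega$ is connected and relatively open, so a path joins $x_0$ to $x$ with $r\ge c>0$. On the segment from $x$ to $z$ we have $r(y)\ge r(x)-\|y-x\|\ge\|y-z\|$. Thus $z$ is accessible with $\sigma=\min\{1,c/\sqrt n\}$.

This covers $\Omega$. It covers $\bar\Psi$ by induction, because an accessible point either lies in $\Omega$ or has safe radius zero.

(b) Fix $p$ and move $q$ along the segment until it is close to $p$. By continuity, $r(q)>0$, and there are $c_p>0$ and a relatively open neighborhood $U_p$ of $p$ such that

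$$r(y)\ge c_p\|y-z\|\qquad\text{for } z\in U_p\cap\Sigma,\ y\in[z,q].$$

If $p\in\bar\Omega$, then $U_p$ meets $\Omega$, so $q\in\Omega$. All points of $U_p\cap\Sigma$ are then accessible with a common constant. Hence $\bar\Omega$ is open and closed in $\Sigma$, and so equals $\Sigma$. A finite subcover gives a single $\sigma$. ■

By (a), comparison with $f_\sigma$ for small $\sigma$ is at least as strong as the comparison in (2), with no geometric assumption. If $\Sigma$ is $\sigma$-regular, then $\Sigma=\bar\Omega$ and $f_\sigma=f^*=\min_\Sigma f$.

### B. Overview

The algorithm maintains a list of safe dyadic cells and always works on the one with the lowest surrogate value, as in [9] and [8]. It can move from a cell to adjacent cells that are finer, equally large or coarser. It can therefore pass through a narrow neck and return to large steps afterwards. Near the safety boundary, the surrogate looks beyond the certified region by a distance determined by (3). As in [14], the safe region is explored only where the objective gives a reason to do so.

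### C. Safe Region Exploration

*Definition 3:* A **cell** of level $\ell\ge0$ is a closed dyadic cube $Q\subset B$ of side $2^{-\ell}$. Its diameter is $\delta_Q=\sqrt n\,2^{-\ell}$ and its lowest corner is $x_Q$. Two cells are **neighbors** if they intersect and their levels differ by at most one. A cell is **admissible** if $r(x_Q)\ge4\delta_Q$. The **root** is a largest cell that contains $x_0$ and has $\delta_Q\le r(x_0)/5$.

To *sample* $Q$ is to evaluate at $x_Q$ and at its $n$ adjacent corners. Initially the root, which is admissible, is sampled and is the only *active* cell. To *expand* an active cell is to deactivate it permanently, sample its neighbors that have not been sampled, and activate those among them that are admissible. An expansion costs at most $3\cdot4^n(n+1)$ evaluations.

Every sampled cell lies in $\Omega$, whatever the order of expansion. Indeed, the root lies within $r(x_0)/5$ of $x_0$, and the neighbors of an admissible cell $Q\subset\Omega$ lie within $3\delta_Q<r(x_Q)$ of $x_Q$.

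### D. Uncertainty Function

From now on, $K>0$ denotes a Lipschitz bound for $\nabla f$ on $B$.

*Definition 4:* Let $g_Q$ be the gradient of the affine interpolant of $f$ at the $n+1$ sample points of $Q$. The **horizon**, **uncertainty** and **surrogate value** of $Q$ are

$$D_Q=\begin{cases}11\delta_Q,& r(x_Q)>11\delta_Q,\\ 11\delta_Q/\sigma,&\text{otherwise,}\end{cases}\qquad e(Q)=D_Q\|g_Q\|+KD_Q^2,\qquad s(Q)=f(x_Q)-e(Q).$$

Taylor's formula gives $\|g_Q-\nabla f(x_Q)\|\le K\delta_Q/2$. Hence, for $z\in B$ with $\|z-x_Q\|\le D_Q$,

$$f(z)\ge f(x_Q)-D_Q\left(\|g_Q\|+\tfrac12K\delta_Q\right)-\tfrac12KD_Q^2\ge s(Q).\tag{4}$$

### E. Exploitation

The surrogate value determines both the next expansion and the stopping time.

**Algorithm 1**

1. **Input:** $x_0$, $\bar L$, $K$, $\sigma$ and a tolerance $\varepsilon>0$.
2. Evaluate at $x_0$. Sample and activate the root.
3. For $k=1,2,\dots$:
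   - Let $Q_k$ minimize $s$ over the active cells, and put $v_k=\max_{j\le k}s(Q_j)$.
   - Let $\hat x_k$ be the evaluated point with the least value of $f$.
   - If $f(\hat x_k)-v_k\le\varepsilon$, return $\hat x_k$. Otherwise expand $Q_k$.

## IV. Convergence Analysis

Positive constants $C_n$ and $c_n$ depend only on $n$ and may change from line to line.

*Definition 5:* For $v\in\mathbb R$, put $G_v=|f-v|+\varepsilon$ and

$$\frac1{\rho_v}=\frac{\|\nabla f\|}{G_v}+\sqrt{\frac K{G_v}},\qquad I_\varepsilon(v)=\int_{\bar\Omega}\rho_v^{-n}\,dx .$$

We omit $v$ when $v=f^*$.

For $t>0$, two pointwise implications hold:

$$G_v\le t\|\nabla f\|+Kt^2\ \Longrightarrow\ \rho_v\le t,\tag{5}$$

$$t\ge3\rho_v\ \Longrightarrow\ t\|\nabla f\|+Kt^2/4\ge2G_v.\tag{6}$$

To check them, put $\alpha=t\|\nabla f\|/G_v$ and $\beta=t\sqrt{K/G_v}$, so that $\alpha+\beta=t/\rho_v$. For (5), $\alpha+\beta^2\ge1$ forces $\alpha+\beta\ge1$. For (6), use $\beta^2/4\ge\beta-1$.

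### A. Upper Bound

The first lemma adapts the classical chains of Whitney cubes [17].

*Lemma 2:* Let $z$ be $\sigma$-accessible. There is an infinite family $\mathcal C$ of admissible cells that contains the root, is connected under the neighbor relation, and satisfies $\|z-x_Q\|\le D_Q$ for all $Q\in\mathcal C$. After any finite sequence of expansions, some cell of $\mathcal C$ is active.

*Proof:* For $y\in\Omega$, let $\mathcal C(y)$ consist of the cells $Q\ni y$ with

$$\tfrac1{10}\min\{r(y),\|y-z\|\}\le\delta_Q\le\tfrac15r(y).\tag{7}$$

The levels allowed by (7) form a nonempty interval, so $\mathcal C(y)$ is nonempty and connected. The root belongs to $\mathcal C(x_0)$.

If $z=x_0$, take $\mathcal C=\mathcal C(x_0)$, which is infinite. Otherwise, take a path $\gamma:[0,1]\to B$ satisfying (3) and stopped at its first visit to $z$, and put $\mathcal C=\bigcup_{u<1}\mathcal C(\gamma(u))$. This family is infinite, because $\mathcal C(y)$ contains a cell with $\delta_Q\le\|y-z\|/5$.

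To prove connectedness, fix $u_1<1$. For each cell $Q$, the set $\{u\le u_1:Q\in\mathcal C(\gamma(u))\}$ is closed. Only finitely many of these sets are nonempty, since the left side of (7) is bounded away from zero on $\gamma([0,u_1])$. Grouping them by connected component of $\mathcal C$ partitions $[0,u_1]$ into finitely many disjoint closed sets. Only one can be nonempty. As $u_1$ is arbitrary, $\mathcal C$ is connected.

Let $Q\in\mathcal C(y)$ with $y$ on the path. Then $r(x_Q)\ge r(y)-\delta_Q\ge4\delta_Q$, so $Q$ is admissible. If $r(x_Q)>11\delta_Q$, then $r(y)>10\delta_Q$, and (7) gives $\|y-z\|\le10\delta_Q$. Otherwise, (3) and (7) give $\sigma\|y-z\|\le10\delta_Q$. In both cases $\|z-x_Q\|\le D_Q$.

Finally, follow a chain of neighbors in $\mathcal C$ from the root to a cell that has not been expanded. The first unexpanded cell of the chain is active. ■

*Lemma 3:* For any $v$, the number of cells $Q\subset\Omega$ with

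$$s(Q)\le v\le f(x_Q),\qquad e(Q)\ge\varepsilon\tag{8}$$

is at most $C_n\int_\Omega h^{-n}dx$, where $h=\min\{\rho_v,\max\{r,\sigma\rho_v\}\}$. In particular, it is at most $C_n\sigma^{-n}I_\varepsilon(v)$.

*Proof:* Let $Q$ satisfy (8), and let $x\in Q$. We have $G_v(x_Q)\le2e(Q)$ and $\|g_Q\|\le\|\nabla f(x)\|+\frac32K\delta_Q$. Therefore

$$G_v(x)\le2e(Q)+\delta_Q\|\nabla f(x)\|+\tfrac12K\delta_Q^2\le3D_Q\|\nabla f(x)\|+9KD_Q^2 .$$

By (5), $\rho_v(x)\le3D_Q$. If $r(x_Q)>11\delta_Q$, this says that $\rho_v(x)\le33\delta_Q$. Otherwise, $\sigma\rho_v(x)\le33\delta_Q$ and $r(x)\le12\delta_Q$. In both cases $h\le33\delta_Q$ on $Q$.

Almost every point lies in exactly one cell of each level. Summing a geometric series over the levels, the number of cells satisfying (8) is

$$\sum_Q\int_Q\left(\frac{\sqrt n}{\delta_Q}\right)^n dx\le2(33\sqrt n)^n\int_\Omega h^{-n}dx .$$

The last assertion follows from $h\ge\sigma\rho_v$. ■

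*Lemma 4:* Let $M=\max\{K,\max_B\|\nabla f\|\}$ and $\varepsilon\le M$. Then $I_\varepsilon(v)\le C_n(M/\varepsilon)^{\max\{n-1,\,1/2\}}$ for every $v$.

*Proof:* For $p\ge2$, put $\Phi(t)=\int_0^t(|u|+\varepsilon)^{-p}du$, so that $|\Phi|\le\varepsilon^{1-p}$. On each segment crossing $B$ in the $i$-th coordinate direction,

$$\int_0^1(\partial_if)^2G_v^{-p}\,dx_i=\big[\partial_if\;\Phi(f-v)\big]_0^1-\int_0^1\partial_i^2f\;\Phi(f-v)\,dx_i\le3M\varepsilon^{1-p}.$$

Thus $\int_B\|\nabla f\|^2G_v^{-p}\le3nM\varepsilon^{1-p}$. For $n\ge2$, the choice $p=n$ gives $\int_B(\|\nabla f\|/G_v)^n\le3n(M/\varepsilon)^{n-1}$. For $n=1$, the choice $p=2$ and the Cauchy–Schwarz inequality give $\int_B|f'|/G_v\le(3M/\varepsilon)^{1/2}$. Finally, $(K/G_v)^{n/2}\le(M/\varepsilon)^{n/2}$. ■

**Theorem 1:** Let $\nabla f$ be $K$-Lipschitz, $0<\sigma\le1$ and $\varepsilon>0$. Algorithm 1 evaluates only safe points, and at every iteration

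$$f(\hat x_k)-f_\sigma\le f(\hat x_k)-v_k\le e(Q_k).\tag{9}$$

It stops after a finite number $N$ of evaluations and returns a point with $f\le f_\sigma+\varepsilon$. Moreover:

(a) With no assumption on the shape of $\Sigma$, and with $\varepsilon\le M$ as in Lemma 4,

$$N\le C_n\sigma^{-n}(M/\varepsilon)^{\max\{n-1,\,1/2\}}.$$

(b) If $f_\sigma=f^*$, in particular if one minimizer is $\sigma$-accessible, then

$$N\le C_n\left(1+I_\varepsilon+\int_\Omega\frac{dx}{\max\{r,\sigma\rho\}^n}\right)\le 2C_n\sigma^{-n}(1+I_\varepsilon).\tag{10}$$

*Proof:* Safety was shown in Section III-C. Lemma 2 and (4) give $s(Q_k)\le f(z)$ for every $\sigma$-accessible $z$ and every $k$, so $v_k\le f_\sigma$. Also $f(\hat x_k)-v_k\le f(x_{Q_k})-s(Q_k)$. This proves (9).

Suppose that the algorithm does not stop at iteration $k$. The cells $Q_1,\dots,Q_k$ are distinct, and for $j\le k$,

$$s(Q_j)\le v_k<f(\hat x_k)-\varepsilon\le f(x_{Q_j})-\varepsilon .$$

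They therefore satisfy (8) with $v=v_k$. Lemma 3 gives $k\le C_n\sigma^{-n}\sup_vI_\varepsilon(v)<\infty$, and Lemma 4 gives (a).

If $f_\sigma=f^*$, then $s(Q_j)\le f^*\le f(x_{Q_j})$, so these cells also satisfy (8) with $v=f^*$. Lemma 3 then gives (b). ■

The last integral in (10) stays bounded as $\varepsilon\to0$ if $r>0$ at every minimizer. In that case the dependence on $\sigma$ is only additive.

The constants $K$ and $\sigma$ can be dispensed with if no stopping certificate is wanted. Consider the following variant, which never stops. At iteration $k$, write $k$ as $2^j$ times an odd number. If $j=0$, expand a largest active cell. If $j\ge1$, expand an active cell that minimizes $s$ computed with the parameters $(2^j,2^{-j})$ in place of $(K,\sigma)$.

*Corollary 1:* The variant is safe, and $f(\hat x_k)\to f^*\le\min_{\bar\Psi}f$ for every continuous $f$. If $\nabla f$ is $K$-Lipschitz, then for all $\sigma$ and $\varepsilon$ it finds a point with $f\le f_\sigma+\varepsilon$ within $C(1+I_\varepsilon(f_\sigma))$ evaluations, where $C$ depends only on $n$, $K$ and $\sigma$.

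*Proof:* Only finitely many cells exceed a given size, so the odd iterations ensure that every active cell is eventually expanded. For each accessible $z$, the whole family $\mathcal C$ of Lemma 2 is therefore sampled. Its corners accumulate at $z$, and Lemma 1(a) gives convergence.

For the rate, fix the least $j\ge1$ with $2^j\ge\max\{K,1/\sigma\}$. As long as $f(\hat x_k)>f_\sigma+\varepsilon$, each iteration of type $j$ selects a cell satisfying (8) with $v=f_\sigma$ and parameters $(2^j,2^{-j})$. By Lemma 3, this happens at most $C_n2^{jn}(2^j/K)^{n/2}I_\varepsilon(f_\sigma)$ times. One iteration in every $2^{j+1}$ has type $j$. ■

### B. Lower Bound for Each Problem

*Definition 6:* Let $\mathcal P(K,\sigma)$ be the class of problems (1) with $r(x_0)>0$, a $K$-Lipschitz gradient $\nabla f$ and a $\sigma$-regular safe region.

- A run **succeeds** if it stops and returns an evaluated safe point with $f\le f^*+\varepsilon$.
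- An algorithm, possibly randomized, is **correct** if it succeeds with probability at least $2/3$ on every problem in $\mathcal P(K,\sigma)$. It may evaluate anywhere in $B$.
- For a given problem, $\mathrm{OPT}_\varepsilon$ is the infimum over correct algorithms of the expected number of evaluations on that problem.
- A problem has **slack** $\lambda\in[\frac12,1)$ if $\nabla f$ is $\lambda K$-Lipschitz, each $\psi_i$ is $\lambda\bar L$-Lipschitz, and $\Sigma$ is $3\sigma$-regular.

Slack in the Lipschitz bound is also assumed in [1] and [19]. As in those papers, we perturb the given problem where the algorithm has not looked. Here both the objective and the safe region are changed, and the change is confined to an annulus. Put $d(x)=\min\{r(x_0),\operatorname{dist}(x,\partial B)\}$.

*Lemma 5:* Let $n\ge2$ and $\sigma\le1/5$, and let the problem have slack $\lambda$. There is $R\ge4$, depending only on $\lambda$, with the following property. If $x\in\Sigma$ and $3\rho(x)\le T\le d(x)/3$, then some problem in $\mathcal P(K,\sigma)$ with the same $x_0$ has optimal value at most $f^*-2\varepsilon$ and agrees with $(f,\psi)$ outside

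$$A(x,T)=\{y:\ T/R\le\|y-x\|\le RT\}.$$

*Proof:* Write $a=\|y-x\|$.

*The objective.* Fix a smooth function $\theta:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\theta(0)=1$. Define

$$\chi(y)=\theta\left(\frac{\log(a/T)}{\log R}\right),\qquad q(y)=f(x)+\nabla f(x)\cdot(y-x)-\frac K4a^2,$$

with $\chi(x)=0$. Put $u=q-f$ and $\tilde f=f+\chi u$. For an absolute constant $C$,

$$\|\nabla\chi\|\le\frac C{a\log R},\qquad\|\nabla^2\chi\|\le\frac C{a^2\log R},\qquad|u|\le Ka^2,\qquad\|\nabla u\|\le2Ka .$$

The gradient of $\tilde f$ is Lipschitz, and almost everywhere

$$\nabla^2\tilde f=(1-\chi)\nabla^2f+\chi\nabla^2q+\nabla\chi\nabla u^T+\nabla u\nabla\chi^T+u\nabla^2\chi .$$

Since $\lambda\ge\frac12$, its operator norm is at most $\lambda K+5CK/\log R$. This is at most $K$ for large $R$, so $\nabla\tilde f$ is $K$-Lipschitz.

Move from $x$ by a distance $T$ in the direction $-\nabla f(x)$, or in any direction if the gradient vanishes. By (6), the value of $\tilde f$ at the resulting point is

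$$f(x)-T\|\nabla f(x)\|-KT^2/4\le f(x)-2G(x)\le f^*-2\varepsilon .\tag{11}$$

*The constraints.* Put $\phi(y)=T/2-|a-T|$ and $\tilde\psi_i=\max\{\psi_i,\bar L\phi\}$. These constraints are $\bar L$-Lipschitz, and their safe radius is $\max\{r,\phi\}$.

Since $r(x)\ge0$, we have $r(y)\ge-\lambda a$. On the other hand, $\phi(y)\le-\lambda a$ if $a\le T/4$ or $a\ge3T/(2(1-\lambda))$. For large $R$, therefore, $\tilde\psi=\psi$ outside $A(x,T)$. The new safe region is the union of $\Sigma$ and the shell $\{T/2\le a\le3T/2\}\subset B$. It contains the point used in (11).

*Regularity.* Points of $\Sigma$ remain accessible. If $\|x_0-x\|<T$, the shell lies in the safe ball of $x_0$, and there are no new points. Otherwise, we reach a point $z$ of the shell in three stages.

1. Follow a path witnessing the $3\sigma$-accessibility of $x$ until it first meets the sphere $a=T$. On this part, $\|y-z\|\le\frac52a$ and $r(y)\ge3\sigma a$.
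2. Move along the sphere, which is connected because $n\ge2$, to the ray from $x$ through $z$. Here $\phi(y)=T/2\ge\|y-z\|/5$.
3. Move along that ray to $z$. Here $\phi(y)\ge\|y-z\|$.

Thus (3) holds for the new problem. ■

One evaluation can be close to a minimizer at every scale. To count all scales without losing a logarithm, we use separated pairs of evaluations.

*Lemma 6:* Let $S\subset B$ be finite and $R_1\ge1$. Let $X(S)$ be the set of $x\in\Sigma$ for which two points of $S$ lie within $R_1\rho(x)$ of $x$ and at least $\rho(x)$ apart. Then $\int_{X(S)}\rho^{-n}\le C_nR_1^{2n}|S|$.

*Proof:* Order $S$ by the farthest-point rule [4]. That is, $y_1$ is arbitrary, and $y_j$ maximizes the distance $b_j$ to $\{y_1,\dots,y_{j-1}\}$. With $b_1=\infty$, the sequence $b_j$ is nonincreasing.

Let $x\in X(S)$ and write $\rho=\rho(x)$. Every point of $S$ is at distance less than $\rho/3$ from the initial segment $\{y_j:b_j\ge\rho/3\}$. The two points associated with $x$ therefore have distinct nearest points $y_i,y_j$ in that segment, say with $i<j$. It follows that

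$$\rho/3\le b_j\le\|y_i-y_j\|\le3R_1\rho,\qquad\|x-y_j\|\le2R_1\rho\le6R_1b_j .$$

So $X(S)$ is covered by the sets $\{x:\|x-y_j\|\le6R_1b_j,\ \rho(x)\ge b_j/(3R_1)\}$ with $j\ge2$. The integral of $\rho^{-n}$ over each is at most $(18R_1^2)^n$ times the volume of the unit ball. ■

**Theorem 2:** Let $n\ge2$ and $\sigma\le1/5$. Consider a problem in $\mathcal P(K,\sigma)$ that has slack $\lambda$ and no minimizer on $\partial B$. There is $c>0$, independent of $\varepsilon$ and $\sigma$, such that for all $\varepsilon>0$ the cost $N$ of Algorithm 1 satisfies

$$c\,(1+I_\varepsilon)\le\mathrm{OPT}_\varepsilon\le N\le C_n\sigma^{-n}(1+I_\varepsilon).\tag{12}$$

If $d(x)\ge d_0>0$ on $\Sigma$, then $c$ depends only on $n$, $\lambda$ and $d_0$.

*Proof:* Theorem 1 gives the last two inequalities. For the first, take a correct algorithm with finite expected cost on the problem, and let $S$ be its random set of evaluated points. Throughout, runs on different problems use the same random seed.

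Let $x$ and $T$ be as in Lemma 5. With probability at least $1/3$, the algorithm succeeds on both the given problem and the perturbed one. On that event $S$ meets $A(x,T)$. Otherwise the two runs would coincide and return a point with $\tilde f=f\ge f^*$, which is not $\varepsilon$-optimal for the perturbed problem.

Put $R_1=24R^7$ and $\Sigma'=\{x\in\Sigma:R_1\rho(x)\le d(x)\}$. For $x\in\Sigma'$, Lemma 5 applies to the four radii

$$T_i=3\rho(x)(2R^2)^i,\qquad i=0,1,2,3 .$$

The four annuli lie within $R_1\rho(x)$ of $x$ and are at least $\rho(x)$ apart. The number $Y$ of them met by $S$ satisfies $\mathbb EY\ge4/3$ and $Y\le1+3\cdot\mathbf 1\{Y\ge2\}$. Hence $x\in X(S)$ with probability at least $1/9$. By Tonelli's theorem and Lemma 6,

$$\frac19\int_{\Sigma'}\rho^{-n}dx\le C_nR_1^{2n}\,\mathbb E|S| .\tag{13}$$

It remains to bound the integral over $\Sigma\setminus\Sigma'$. At points of this set with $d(x)\ge d_0$, we have $1/\rho\le R_1/d_0$. Since no minimizer lies on $\partial B$, we can choose $d_0,\eta>0$ so that $f-f^*\ge\eta$ at all safe points with $d(x)<d_0$. At those points, if there are any, $1/\rho\le M/\eta+\sqrt{K/\eta}$.

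The remaining integral is thus bounded independently of $\varepsilon$ and $\sigma$. It is at most $(R_1/d_0)^n$ when $d\ge d_0$ on all of $\Sigma$. Combining this with (13) and $\mathbb E|S|\ge2/3$ proves the theorem. ■

### C. The Price of Safety

On problems with slack $\frac12$ and $d\ge\frac18$ on $\Sigma$, Theorem 2 gives $N\le C_n\sigma^{-n}\mathrm{OPT}_\varepsilon$. This ratio is optimal on that family, even among algorithms that are safe only with probability $2/3$.

**Theorem 3:** Let $n\ge2$, $\sigma\le1/(120\sqrt n)$ and $\varepsilon\le K/6400$. Suppose that on every problem in $\mathcal P(K,\sigma)$, with probability at least $2/3$, an algorithm succeeds without making an unsafe evaluation. Then its expected number of evaluations is

(a) at least $c_n\sigma^{-n}\,\mathrm{OPT}_\varepsilon$ on some problem with slack $\frac12$ and $d\ge\frac18$ on $\Sigma$;

(b) at least $c_n\sigma^{-n}(K/\varepsilon)^{n-1}$ on some problem in $\mathcal P(K,\sigma)$ with $M=K$.

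Part (b) shows that Theorem 1(a) is sharp in both $\sigma$ and $\varepsilon$ for $n\ge2$.

*Proof:* Write $x=(x',x_n)$. For (a) and (b) respectively, take

$$t=2\sqrt{\varepsilon/K},\quad f=\tfrac K4\left(x_n-\tfrac14+4t\right)^2;\qquad\qquad t=\varepsilon/K,\quad f=Kx_n .$$

In both cases $t\le1/40$. Put $w=60\sigma t\le t/2$.

*The safe regions.* Let $x_0$ be the center of $B$, and put $r_0(x)=\frac14-\|x-x_0\|_\infty$. Choose $J\ge(12w)^{1-n}$ points $\xi_j\in[\frac38,\frac58]^{n-1}$ on a grid of spacing $3w$. A *tooth* of depth $a\in[0,4t]$ at $\xi_j$ is the segment $\{\xi_j\}\times[\frac14-a,\frac38]$. Given one tooth at each $\xi_j$, with union $\Gamma$, let every $\psi_i$ equal $\bar Lr$, where

$$r(x)=\tfrac12\max\{r_0(x),\ w-\operatorname{dist}(x,\Gamma)\}.$$

Then $r$ is $\frac12$-Lipschitz, $r(x_0)=\frac18$ and $\Sigma\subset[\frac18,\frac78]^n$.

We check $3\sigma$-regularity by joining each safe $z$ to $x_0$ along a path with $2r(y)\ge6\sigma\|y-z\|$. If $r_0(z)\ge0$, use the straight segment, on which concavity gives $r_0(y)\ge\|y-z\|/(4\sqrt n)$. Otherwise, proceed as follows.

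1. Go to the nearest point of $\Gamma$. On this segment $2r(y)\ge\|y-z\|$.
2. Go up the tooth. With $b=\max\{y_n-\frac14,0\}$, we have $\|y-z\|\le5t+b$ and $2r(y)\ge(w+b)/2\ge6\sigma(5t+b)$.
3. Go straight from the top of the tooth to $x_0$. Here $2r\ge\frac18\ge6\sigma\sqrt n$.

All these problems therefore have slack $\frac12$.

*Comparing the problems.* Let $P$ be the problem in which every tooth has depth $2t$. Let $P_{j,a}$ be obtained from $P$ by giving tooth $j$ the depth $a$. Put

$$Z_j(a)=\{x:\ \|x'-\xi_j\|\le w,\ x_n<\tfrac14-a\}.$$

The formula for $r$ gives two facts.

(i) The set $Z_j(a+w)$ is unsafe for $P_{j,a}$.

(ii) If $a<a'$, then $P_{j,a}$ and $P_{j,a'}$ agree at every point outside $Z_j(a)$ that is safe for $P_{j,a'}$.

*The cost of safe search.* Put $H=\lfloor2t/w\rfloor\ge1/(60\sigma)$ and $N_0=\lfloor JH/6\rfloor$. Let $E_j$ be the event that the run on $P$ reaches $Z_j(2t)$ within $N_0$ evaluations, with all earlier evaluations safe. The slices

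$$V_{j,i}=Z_j(iw)\setminus Z_j((i+1)w),\qquad1\le j\le J,\quad0\le i<H,$$

are pairwise disjoint.

On $E_j$, consider the first evaluation in $Z_j(iw)$. By (ii), the run on $P_{j,iw}$ makes the same evaluation. By (i), this point either lies in $V_{j,i}$ or is unsafe for $P_{j,iw}$. Consequently,

$$\mathbb P(E_j)\le\tfrac13+\mathbb P(\text{one of the first }N_0\text{ evaluations on }P\text{ lies in }V_{j,i}).$$

Averaging over $i$ and $j$ gives an index $j$ with $\mathbb P(E_j)\le\frac13+N_0/(JH)\le\frac12$.

Every safe $\varepsilon$-minimizer of $P_{j,4t}$ has $x_n\le\frac14-3t$, and so lies in $Z_j(2t)$. By (ii), a safe and successful run on $P_{j,4t}$ with at most $N_0$ evaluations implies $E_j$. The run on $P_{j,4t}$ therefore makes more than $N_0$ evaluations with probability at least $\frac23-\frac12=\frac16$. Its expected cost is at least

$$JH/36\ge c_n\sigma^{-n}t^{1-n}.\tag{14}$$

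This proves (b).

*A fast unsafe competitor.* For (a), it remains to show that $\mathrm{OPT}_\varepsilon\le C_nt^{1-n}$ on $P_{j,4t}$. The competitor first evaluates at $z=(\xi_j,\frac14-4t)$. It then runs Algorithm 1 with $\sigma=1$ and the fictitious safe radius $r\equiv\sqrt n$, for which every point of $B$ is 1-accessible. By Theorem 1, this produces a number $v$ with $v\le\min_Bf\le v+\varepsilon$.

If $z$ is safe and $f(z)\le v+\varepsilon$, the competitor returns $z$. Otherwise it runs Algorithm 1 on the true problem. It is thus correct on all of $\mathcal P(K,\sigma)$.

On $P_{j,4t}$ it returns $z$, since $f(z)=0=\min_Bf$. For this objective,

$$1/\rho(x)\le4\big((x_n-z_n)^2+t^2\big)^{-1/2}.$$

By (10), its cost is at most $C_n(1+\int_B\rho^{-n})\le C_nt^{1-n}$. Together with (14), this proves (a). ■

## V. Analytical Examples

### A. Nondegenerate Minimizers

Let $n\ge2$, and let $f$ and $\psi$ be $C^2$ and satisfy the hypotheses of Lemma 1(b). Take $K$ and $\bar L$ strictly larger than the best Lipschitz constants, and fix a sufficiently small $\sigma$.

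Suppose that the minimizer is unique and interior to $B$, with $a$ active constraints. Assume that their gradients are independent, that their multipliers are positive, and that the second-order sufficient condition holds. Use the active constraint values $u\in\mathbb R_+^a$ and further variables $w\in\mathbb R^{n-a}$ as local coordinates centered at the minimizer. Then $f-f^*\asymp\|u\|+\|w\|^2$, where $\asymp$ denotes equality up to factors independent of $\varepsilon$.

Near the minimizer, $\rho\asymp\|w\|+\sqrt\varepsilon$ if $a=0$. If $a\ge1$, the gradient of $f$ does not vanish there, and $\rho\asymp\|u\|+\|w\|^2+\varepsilon$. Integrating and applying Theorem 2 gives, as $\varepsilon\to0$,

$$N\asymp\mathrm{OPT}_\varepsilon\asymp\begin{cases}\log(1/\varepsilon),&a=0\text{ or }a=n,\\ \varepsilon^{-(n-a)/2},&1\le a\le n-1.\end{cases}\tag{15}$$

Related volume counts occur in the cluster problem of branch and bound [7]. Here the lower bound applies to every algorithm that is correct for Lipschitz constraints. It does not apply to algorithms that are promised smooth constraints.

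### B. Mapping the Safe Region

Suppose that $r$ is $\lambda$-Lipschitz with $\lambda<1$. On the safe ball of $x$ we have $r\ge(1-\lambda)r(x)$, so the integral of $r^{-n}$ over that ball is at most $C_n(1-\lambda)^{-n}$. Covering $\{r\ge\varepsilon\}$ by safe balls therefore takes at least

$$c_n(1-\lambda)^n\int_{\{r\ge\varepsilon\}}r^{-n}dx$$

evaluations. For $n\ge2$, this is at least of order $\varepsilon^{1-n}$ if $r$ vanishes at an interior point of $B$ near which it is $C^1$ with nonzero gradient. On such a problem, any method that first maps the safe region in this way is slower than (15) by a power of $1/\varepsilon$.

## VI. Conclusions and Future Work

For the problem addressed by S-DOGS, Algorithm 1 replaces convergence without a rate by a computable certificate and an explicit evaluation count. Under the hypotheses of Theorem 2, that count is optimal for each problem up to a factor independent of the accuracy, even against unsafe randomized algorithms. Theorem 3 shows that the dependence $\sigma^{-n}$ of this factor cannot be improved in general.

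The lower bound for each problem does not cover $n=1$, minimizers on the boundary of the box, irregular safe regions or problems without slack. The constants in the upper bounds grow at least exponentially with $n$, and we have not tested the algorithm numerically. It remains open whether S-DOGS itself, with a global interpolant, can attain (10).
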